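# Minimax-Optimal Sample Complexity of Selling Independent Items to One Buyer

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers $m$ items to a buyer with independent item values and knows their distribution only through samples. The best previous bound for learning a truthful mechanism within $\epsilon$ of the optimal revenue is $O(m/\epsilon^4)$, even for a unit-demand buyer. We show that the sample complexity for this buyer is $\Theta(m/\epsilon^2)$, with no logarithmic factor. The upper bound holds for all normalized monotone convex valuations, including additive ones. With an extra factor $\log^3(1/\epsilon)$, it holds for all Lipschitz valuations. The learner maximizes revenue under the product of the empirical marginals and then discounts every price. Our analysis treats the buyer's utility as a dual integrand that is pointwise ordered in the discount. The order splits revenue into nonnegative layers, and empirical optimality forces the rough layers to have small mean. This removes the cost of the discretized support size in earlier analyses.

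## 1 Introduction

Revenue-optimal mechanisms depend on the distribution of buyers' values, which a seller must usually estimate from data (Cole and Roughgarden, 2014). When each buyer has a single private value, the required sample size is known up to logarithmic factors (Guo, Huang and Zhang, 2019). Much less is known when one buyer has values for several items. Optimal mechanisms may then offer infinitely many lotteries (Daskalakis et al., 2017), and optimal revenue may fall when values rise (Hart and Reny, 2015).

Gonczarowski and Weinberg (2021) proved that polynomially many samples nevertheless suffice when item values are independent. Guo et al. (2021) sharpened the bound to $O(m/\epsilon^4)$ for a unit-demand buyer. Both arguments round values to a grid and estimate the rounded distribution in total variation. Restoring exact truthfulness costs the square root of the grid width, so each item needs about $\epsilon^{-2}$ grid points. This support size accounts for the gap between $\epsilon^{-4}$ and the single-item rate $\epsilon^{-2}$.

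Luong et al. (2026) recently removed a similar support-size factor in distributionally robust bandit learning. They observed that the optimal-transport dual integrands $\inf_z\{z+\lambda c(y,z)\}$ are pointwise ordered in $\lambda$, and they used this order in place of a total-variation bound. A buyer's utility is, up to sign, an integrand of the same form. The price plays the role of the transport cost, and a uniform discount plays the role of the multiplier.

Two obstacles prevent a direct application. Revenue is the derivative of this integrand in the multiplier, and it is discontinuous in the buyer's values. The integrand also depends on a mechanism chosen from an unrestricted class after the data are seen. We therefore ask: *can an optimal multi-item mechanism be learned at the same $\epsilon^{-2}$ rate as a single posted price?* We prove that it can.

### 1.1 Problem Setup

We write $Qf=\mathbb E_{v\sim Q}f(v)$ and $x\wedge y=\min\{x,y\}$. The letter $C$ denotes a universal constant.

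**Assumption 1 (Sampling model).** The buyer's type $v\in[0,1]^m$ has an unknown product law $P=\bigotimes_jP_j$. The seller observes $n$ independent types.

Let $\widehat P_j$ be the empirical law of coordinate $j$, and let $\widehat P=\bigotimes_j\widehat P_j$.

**Assumption 2 (Lipschitz valuations).** There is a set of outcomes, which may include lotteries, and a known value $w(v,z)\in[0,1]$ for each outcome $z$. A null outcome $\varnothing$ has value zero. For all $v,v',z$,
$$|w(v,z)-w(v',z)|\le\|v-v'\|_\infty .$$

**Assumption 3 (Convex valuations).** Each $w(\cdot,z)$ is convex and coordinatewise nondecreasing.

Assumption 3 is used only to remove logarithms. Both valuation assumptions hold for a *unit-demand* buyer, who values a random bundle $S$ at $\mathbb E\max_{j\in S}v_j$. They also hold for an *additive* buyer under the normalization $\frac1m\mathbb E\sum_{j\in S}v_j$.

### 1.2 Revenue Objective

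A *menu* $M$ is a finite set of pairs $(z,p)$ with $p\ge0$ that contains $(\varnothing,0)$. The buyer picks a pair maximizing $w(v,z)-p$, so every menu is exactly truthful and individually rational. Let $p_M(v)$ be the highest price among the maximizers. Let $M^\eta$ be the menu with all prices multiplied by $1-\eta$.

**Definition 1 (Optimal revenue).** Let $\mathcal M$ be a nonempty class of menus such that $M\in\mathcal M$ implies $M^\eta\in\mathcal M$ for $0<\eta<1$. Define
$$\operatorname{Rev}(M,Q)=Qp_M,\qquad \operatorname{OPT}(Q)=\sup_{M\in\mathcal M}\operatorname{Rev}(M,Q).$$
The *regret* of a menu $M$ is $\operatorname{OPT}(P)-\operatorname{Rev}(M,P)$.

The main case is the class of all menus. Deterministic menus, item pricings and menus of bounded size also qualify.

For a fixed menu, define the discounted utility and its difference quotient:
$$u_\eta(v)=\max_{(z,p)\in M}\{w(v,z)-(1-\eta)p\},\qquad R_\eta=\frac{u_\eta-u_0}{\eta}.$$
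Let $\mathcal L$ be the set of functions on $[0,1]^m$ that are 1-Lipschitz for $\|\cdot\|_\infty$. Let $\mathcal C$ consist of its convex, coordinatewise nondecreasing members. Appendix A proves the following two elementary lemmas.

**Lemma 1 (Ordering).** For $0<\eta\le\eta'\le1$,
$$0\le p_M\le R_\eta\le R_{\eta'}\le1 .$$
A buyer facing $M^\eta$ pays at least $(1-\eta)R_\eta(v)$, however ties are broken. For $0\le\eta\le1$ we have $u_\eta\in\mathcal L$, and under Assumption 3 we have $u_\eta\in\mathcal C$.

**Lemma 2 (Finite menus suffice).** If $\mathcal M$ contains all menus, then $\operatorname{OPT}(Q)$ is the supremum of revenue over all truthful, individually rational mechanisms.

### 1.3 Contributions

**Confidence bounds for nonnegative layers.** Section 2.1 bounds $|Pf-\widehat Pf|$ uniformly over nonnegative scaled differences of utilities. The bounds shrink with the mean of $f$ and allow arbitrary marginals.

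**A transfer inequality for near-optimal menus.** Section 2.2 decomposes the ordered family $R_\eta$ into such layers. For a near-optimal menu, a layer with Lipschitz constant of order $\lambda$ has mean $O(1/\lambda)$. No description of the optimal mechanism is needed.

**Minimax-optimal regret.** Theorem 1 gives expected regret $O(\sqrt{m/n})$ for convex valuations. Theorem 2 covers Lipschitz valuations with an extra logarithmic factor. Theorem 3 gives a matching lower bound for a unit-demand buyer, even against learners that offer arbitrary lotteries.

### 1.4 Related work

**Learning multi-item mechanisms.** Table 1 lists the best bounds known to us. Some restriction such as independence is necessary, since correlated values can require exponentially many samples (Dughmi et al., 2014). Morgenstern and Roughgarden (2016) and Cai and Daskalakis (2017) learn simple mechanisms, which guarantee a constant fraction of the optimum. Brustle et al. (2020) extend near-optimal learning to structured dependence. The closest $\epsilon^{-2}$ result is that of Teng and Wang (2025), who compete with the best item pricing. Theorem 1 competes with all mechanisms, and for item pricings it removes the logarithms from their bound.

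| Work | Buyer | Benchmark | Samples |
|---|---|---|---|
| Gonczarowski and Weinberg (2021) | unit-demand | all mechanisms | $O(m\epsilon^{-4}\log(m/\epsilon))$ |
| Guo et al. (2021) | unit-demand | all mechanisms | $O(m\epsilon^{-4})$ |
| Guo et al. (2021) | additive | all mechanisms | $O(m^2\epsilon^{-4})$ |
| Teng and Wang (2025) | unit-demand | item pricings | $\widetilde O(m\epsilon^{-2})$ |
| **Theorem 1** | convex, including both above | all mechanisms | $O(m\epsilon^{-2})$ |
| **Theorem 2** | Lipschitz | all mechanisms | $O(m\epsilon^{-2}\log^3(1/\epsilon))$ |
| **Theorem 3** | unit-demand | either | $\Omega(m\epsilon^{-2})$ |

*Table 1: Sample complexity at constant confidence, with valuations normalized to $[0,1]$. The first row is as calculated by Guo et al. (2021).*

**Discounts and ordered families.** Discounting prices to repair incentives is attributed to Nisan (Balcan et al., 2005). Chawla et al. (2019) use the fact that revenue is the derivative of utility under price scaling. Our learner is essentially that of Gonczarowski and Weinberg without rounding, so the improvement comes from the analysis.

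We take from Luong et al. (2026) the idea of exploiting the order of the dual integrands. They apply a layer-cake identity and the Dvoretzky–Kiefer–Wolfowitz inequality to one fixed ordered family. Our family depends on the data, so we use its order to obtain nonnegative increments and prove uniform bounds for those. Proposition 1 combines standard chaining with the Hellinger estimate of Guo et al. (2021).

## 2 Discounted Empirical Revenue Maximization

We first control single layers. We then sum the layers to compare revenue under two distributions, and finally apply this comparison to the learner.

### 2.1 Confidence Bounds for Nonnegative Layers

For $\mathcal G\in\{\mathcal L,\mathcal C\}$ and $\lambda\ge1$, define
$$\mathcal F_\lambda(\mathcal G)=\{f=\lambda(A-B):\ A,B\in\mathcal G,\ 0\le f\le1\}.$$
Both propositions are proved in Appendix B.

**Proposition 1 (Lipschitz layers).** Let $n\ge4m$ and $s=\frac mn\log_2\frac nm$. There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma\le7s$ such that, for all $\lambda\ge1$ and $f\in\mathcal F_\lambda(\mathcal L)$,
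$$|Pf-\widehat Pf|\le2\sqrt{\lambda\Gamma}\,\sqrt{Pf\wedge\widehat Pf}+\lambda\Gamma .$$

**Proposition 2 (Convex layers).** Let $K$ be an integer with $1\le K\le n/m$. There are random variables $Z,W\ge0$ with
$$\mathbb EZ^2\le\frac{6mK}{n},\qquad \mathbb EW\le8K^{-5/4}\sqrt{\frac mn},$$
such that almost surely, for all $\lambda\ge1$ and $f\in\mathcal F_\lambda(\mathcal C)$,
$$|Pf-\widehat Pf|\le4Z\sqrt{Pf\wedge\widehat Pf}+4Z^2+32\lambda W .$$

**Remark 1 (Comparison with total variation).** On a grid with $\epsilon^{-2}$ points per item, total variation gives an error of order $\epsilon^{-1}\sqrt{m/n}$. Our layers have mean $O(1/\lambda)$, so $\lambda$ cancels from the leading term of Proposition 1. In Proposition 2 with $K\approx\lambda^{6/7}$, the first and third terms decay like $\lambda^{-1/14}\sqrt{m/n}$. They can therefore be summed over dyadic $\lambda$ without a logarithm.

### 2.2 From Layer Bounds to Revenue Bounds

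Take $\mathcal G=\mathcal L$, or $\mathcal G=\mathcal C$ if Assumption 3 holds. The next statement is deterministic and is proved in Appendix C.

**Proposition 3 (Revenue transfer).** Let $\eta=2^{-J}$ for an integer $J\ge1$. Suppose that distributions $Q,Q'$ and numbers $a_l,b_l\ge0$ satisfy
$$|Qf-Q'f|\le a_l\sqrt{Qf\wedge Q'f}+b_l\qquad\text{for all }f\in\mathcal F_{2^l}(\mathcal G),\ 1\le l\le J. \tag{1}$$
Set
$$a=\sqrt5\sum_{l=1}^J2^{-l/2}a_l,\qquad b=\sum_{l=1}^Jb_l,\qquad \Psi(x)=(1-2\eta)x-a\sqrt x-b .$$
Then every $M\in\mathcal M$ with $\operatorname{Rev}(M,Q)\ge(1-\eta)\operatorname{OPT}(Q)$ satisfies
$$\operatorname{Rev}(M^\eta,Q')\ge\Psi(\operatorname{OPT}(Q)).$$

### 2.3 The Learner

**Algorithm 1 (Discounted empirical revenue maximization).**

1. Input: the sample, the class $\mathcal M$, and a discount $\eta=2^{-J}$.
2. Form $\widehat P=\bigotimes_j\widehat P_j$.
3. Choose any $\widehat M\in\mathcal M$ with $\operatorname{Rev}(\widehat M,\widehat P)\ge(1-\eta)\operatorname{OPT}(\widehat P)$.
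4. Output $\widehat M^\eta$.

Our results concern sample size. We do not claim that step 3 is computationally efficient.

**Regret in terms of the layer bounds.** Suppose that (1) holds for $P$ and $\widehat P$. Write $o=\operatorname{OPT}(P)$ and $\hat o=\operatorname{OPT}(\widehat P)$. Since (1) is symmetric, Proposition 3 gives both
$$\hat o\ge\Psi(o)\qquad\text{and}\qquad\operatorname{Rev}(\widehat M^\eta,P)\ge\Psi(\hat o).$$
If $\hat o\le o$, each of these two steps loses at most $2\eta o+a\sqrt o+b$. If $\hat o>o$, the revenue is at least $\Psi(o)$. This is because $\Psi$ is convex with $\Psi(0)\le0$, so $\max\{\Psi,0\}$ is nondecreasing. In both cases,
$$\operatorname{OPT}(P)-\operatorname{Rev}(\widehat M^\eta,P)\le4\eta o+2a\sqrt o+2b. \tag{2}$$

## 3 Regret Under Independent Values

For $n\ge4m$, let $\eta_n$ be the power of $1/2$ with $\sqrt{m/n}\le\eta_n<2\sqrt{m/n}$. Appendix C derives both theorems from (2).

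**Theorem 1 (Convex valuations).** Suppose Assumptions 1–3 hold and $n\ge4m$. Algorithm 1 with $\eta=\eta_n$ satisfies
$$\mathbb E\big[\operatorname{OPT}(P)-\operatorname{Rev}(\widehat M^\eta,P)\big]\le C\sqrt{\frac mn}.$$

**Theorem 2 (Lipschitz valuations).** Suppose Assumptions 1 and 2 hold and $n\ge4m$. Let $s=\frac mn\log_2\frac nm$. Algorithm 1 with any $\eta=2^{-J}$, $J\ge1$, satisfies
$$\mathbb E\big[\operatorname{OPT}(P)-\operatorname{Rev}(\widehat M^\eta,P)\big]\le C\Big(\eta\operatorname{OPT}(P)+J\sqrt{s\operatorname{OPT}(P)}+\frac s\eta\Big).$$
For $\eta=\eta_n$, this is $O\big(\sqrt{m/n}\,\log^{3/2}(n/m)\big)$.

**Remark 2 (High probability).** Run Algorithm 1 on $\lceil\log_2(2/\delta)\rceil$ independent batches, each large enough for expected regret $\epsilon/4$. By Markov's inequality, some output has regret at most $\epsilon/2$ with probability at least $1-\delta/2$. By Hoeffding's inequality, $O(\epsilon^{-2}\log(2/\delta))$ fresh samples suffice to select an output within $\epsilon/2$ of the best, with probability at least $1-\delta/2$. Theorem 1 therefore gives regret $\epsilon$ with probability $1-\delta$ from $O(m\epsilon^{-2}\log(2/\delta))$ samples.

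**Remark 3 (Multiplicative accuracy).** Taking $\eta$ to be a small multiple of $\epsilon$ in Theorem 2 gives expected revenue $(1-\epsilon)\operatorname{OPT}(P)$ from $\widetilde O\big(m/(\epsilon^2\operatorname{OPT}(P))\big)$ samples.

## 4 Minimax Lower Bound

The hard instances give each item two nearly tied prices, as in the single-parameter lower bounds of Huang et al. (2018) and Guo, Huang and Zhang (2019). The additional difficulty is that lotteries across items could break the ties. We choose the lower value so that an exact revenue bound holds for every menu. Appendix D contains the proof.

**Theorem 3 (Lower bound).** Consider a unit-demand buyer, and let $\mathcal M$ contain all item pricings. Let $0<q\le1/2$ and $n\ge m/q$. For every possibly randomized learner that outputs a menu $M$, there is a product law $P$ with $q/2\le\operatorname{OPT}(P)\le3q$ and
$$\mathbb E\big[\operatorname{OPT}(P)-\operatorname{Rev}(M,P)\big]\ge\frac1{1536}\sqrt{\frac{qm}{n}}.$$
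There is also such a law under which the regret is at least half this bound with probability at least $1/40$.

With $q=1/2$, Theorems 1 and 3 show that the minimax regret for a unit-demand buyer is $\Theta(\sqrt{m/n})$ for $n\ge4m$. Smaller values of $q$ show that the dependence on $\operatorname{OPT}(P)$ in Remark 3 is optimal up to logarithms. Setting all but one item's value to zero shows that $\Theta(\epsilon^{-2})$ is also the exact order for an additive buyer with any fixed number of items.

## 5 Conclusion

Discounted empirical revenue maximization learns an $\epsilon$-optimal truthful mechanism from $O(m/\epsilon^2)$ samples, and this is optimal for a unit-demand buyer. The proof uses the ordering of discounted utilities, together with the fact that a near-optimal menu cannot gain much from a discount. We have not determined the optimal dependence on $m$ for an additive buyer, or whether the logarithms in Theorem 2 are necessary. The argument also does not cover several competing buyers.

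## References

- M.-F. Balcan, A. Blum, J. Hartline and Y. Mansour. Mechanism design via machine learning. FOCS, 2005.
- J. Brustle, Y. Cai and C. Daskalakis. Multi-item mechanisms without item-independence: Learnability via robustness. EC, 2020.
- Y. Cai and C. Daskalakis. Learning multi-item auctions with (or without) samples. FOCS, 2017.
- S. Chawla, Y. Teng and C. Tzamos. Buy-many mechanisms are not much better than item pricing. EC, 2019.
- R. Cole and T. Roughgarden. The sample complexity of revenue maximization. STOC, 2014.
- C. Daskalakis, A. Deckelbaum and C. Tzamos. Strong duality for a multiple-good monopolist. *Econometrica*, 2017.
- S. Dughmi, L. Han and N. Nisan. Sampling and representation complexity of revenue maximization. WINE, 2014.
- Y. Gonczarowski and S. M. Weinberg. The sample complexity of up-to-$\varepsilon$ multi-dimensional revenue maximization. *Journal of the ACM*, 2021.
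- C. Guo, Z. Huang and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. STOC, 2019.
- C. Guo, Z. Huang, Z. G. Tang and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. COLT, 2021. arXiv:1911.11936.
- S. Hart and P. Reny. Maximal revenue with multiple goods: Nonmonotonicity and other observations. *Theoretical Economics*, 2015.
- Z. Huang, Y. Mansour and T. Roughgarden. Making the most of your samples. *SIAM Journal on Computing*, 2018.
- K. Luong, T. Nguyen, H. Ta, T. Q. Dam and H. T. Tran. Minimax optimality for factored optimal-transport distributionally-robust policy learning in contextual bandits. arXiv preprint, 2026.
- J. Morgenstern and T. Roughgarden. Learning simple auctions. COLT, 2016.
- Y. Teng and Y. Wang. Learning optimal posted prices for a unit-demand buyer. arXiv:2506.02284, 2025.

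## Appendix A: Ordering and Deterministic Properties

### A.1 Ordering (Lemma 1)

The map $\eta\mapsto u_\eta(v)$ is a maximum of affine functions, so its difference quotients $R_\eta(v)$ are nondecreasing. Also $R_1=u_1-u_0\le1$.

Evaluating the pair chosen without a discount gives $u_\eta\ge u_0+\eta p_M$, that is, $R_\eta\ge p_M$. If $(z,p)\in M$ attains $u_\eta(v)$, then $u_0(v)\ge u_\eta(v)-\eta p$. The discounted payment $(1-\eta)p$ is therefore at least $(1-\eta)R_\eta(v)$.

Finally, $\mathcal L$ and $\mathcal C$ are closed under adding constants and taking finite maxima. ∎

### A.2 Finite menus suffice (Lemma 2)

Let $v\mapsto(z(v),p(v))$ be truthful and individually rational. Truthfulness implies that $p_0=\inf p$ is finite and that every type has utility at least $-p_0$. If $p_0<0$, we may raise all payments by $-p_0$. So assume $p\ge0$.

Let $u(v)=w(v,z(v))-p(v)$ and
$$U(v)=\sup_{v'}\{w(v,z(v'))-(1-\eta)p(v')\}\ge u(v)+\eta p(v).$$
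At each point of a finite $\xi$-net of $[0,1]^m$, select a pair within $\xi$ of this supremum. Add $(\varnothing,0)$ to obtain a menu $M$.

The Lipschitz property gives $u_\eta\ge U-3\xi$. Truthfulness and individual rationality give $u_0\le u$. Hence $R_\eta\ge p-3\xi/\eta$, and Lemma 1 yields
$$\operatorname{Rev}(M^\eta,Q)\ge(1-\eta)(Qp-3\xi/\eta).$$
Let $\xi\to0$ and then $\eta\to0$. Conversely, every menu defines a truthful, individually rational mechanism. ∎

## Appendix B: Finite-Sample Confidence Bounds

### B.1 Lipschitz layers (Proposition 1)

Partition $[0,1]^m$ into dyadic cubes of side $2^{-i}$, and set
$$H_i^2=\sum_{\text{cubes }c}\Big(\sqrt{P(c)}-\sqrt{\widehat P(c)}\Big)^2 .$$
Squared Hellinger distance is subadditive over product measures. An interval with probability $p>0$ and empirical frequency $\hat p$ satisfies
$$\mathbb E(\sqrt{\hat p}-\sqrt p)^2\le\mathbb E(\hat p-p)^2/p\le1/n .$$
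Thus $\mathbb EH_i^2\le m2^i/n$. Put
$$I=\lceil\log_2(n/m)\rceil,\qquad \Gamma=4\sum_{i=1}^I2^{-i}H_i^2+2^{1-I}.$$
Then $\mathbb E\Gamma\le(4I+2)m/n\le7s$.

Any $f\in\mathcal F_\lambda(\mathcal L)$ is $2\lambda$-Lipschitz. Let $g_i$ equal the infimum of $f$ on each cube of side $2^{-i}$. These functions are ordered, $0\le g_0\le\dots\le g_I\le f$, and $g_0$ is constant.

The increment $d_i=g_i-g_{i-1}$ is constant on cubes of side $2^{-i}$ and lies in $[0,4\lambda2^{-i}]$. The reverse triangle inequality in $\ell_2$ gives
$$\Big(\sqrt{Pd_i}-\sqrt{\widehat Pd_i}\Big)^2\le\sum_cd_i(c)\Big(\sqrt{P(c)}-\sqrt{\widehat P(c)}\Big)^2\le4\lambda2^{-i}H_i^2 .$$
The remainder $f-g_I$ lies in $[0,\lambda2^{1-I}]$, so its squared difference of roots is at most $\lambda2^{1-I}$.

Apply the reverse triangle inequality once more, to the nonnegative terms of $f=g_0+\sum_id_i+(f-g_I)$. This gives
$$\Big(\sqrt{Pf}-\sqrt{\widehat Pf}\Big)^2\le\lambda\Gamma .$$
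The larger root is at most the smaller root plus $\sqrt{\lambda\Gamma}$. Squaring proves the claim. ∎

### B.2 Convex layers (Proposition 2)

Write $\Delta_j=\widehat P_j-P_j$, and define
$$h_y(x)=(x-y)_+,\qquad \omega_j(y)=1+mP_j((y,1]).$$
Steps 1 and 2 concern one coordinate. In them we drop the index from $\Delta_j$ and $\omega_j$, and $\|\cdot\|$ is the norm of $L_2(P_j)$.

**Step 1: project onto piecewise affine functions.**

The function $\psi=\omega^{-1/2}$ is nondecreasing, takes values in $(0,1]$, and has $\psi(1)=1$. Cut $[0,1]$ at the points $i/K$ for $0\le i\le K$, and at the points $\inf\{y:\psi(y)\ge i/K\}$ for $1\le i<K$. There are at most $2K$ cut points.

Each open interval $c$ between consecutive cut points has length at most $1/K$, and $\psi$ varies by at most $1/K$ on it. The mean value theorem for $x\mapsto x^{-2}$ gives
$$P_j(c\cap(y,1])\le\frac{2\,\omega(y)^{3/2}}{mK}\qquad(y\in c). \tag{3}$$

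Let $\mathcal S$ be the space of functions that are affine on each such interval and arbitrary at the cut points. Its dimension is at most $6K$. Let $\Pi$ be the orthogonal projection onto $\mathcal S$ in $L_2(P_j)$. Since $\mathcal S$ is finite-dimensional, almost surely all its members of norm zero vanish on the sample. Hence $\Delta\Pi g$ is well defined.

Set $Z_j=\sup\{|\Delta g|:g\in\mathcal S,\ \|g\|\le1\}$. Expanding in an orthonormal basis gives $\mathbb EZ_j^2\le6K/n$. Constants belong to $\mathcal S$ and are annihilated by $\Delta$, so
$$|\Delta\Pi g|\le Z_j\sqrt{\operatorname{Var}_{P_j}g}. \tag{4}$$
Define the residual $\Lambda_jg=\Delta g-\Delta\Pi g$. It vanishes on $\mathcal S$.

**Step 2: control the residual on the ordered family $h_y$.**

Let $W_j=\sup_y\omega(y)^{-3/4}|\Lambda_jh_y|$. We show that
$$\mathbb EW_j^4\le\frac{3240}{m^2K^5n^2}. \tag{5}$$

Put $\gamma^2=2/(mK^3)$. Call a fixed function $g$ *small* if $|g|\le1/K$ and $\|g\|\le\gamma$. Since $mK\le n$, every small $g$ satisfies
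$$\mathbb E(\Delta g)^4\le\frac{3\gamma^4}{n^2}+\frac{4\gamma^2}{K^2n^3}\le\frac{5\gamma^4}{n^2}. \tag{6}$$

If $y$ is a cut point, then $h_y\in\mathcal S$. Otherwise $y$ lies in an interval $c$. Put $k_y=h_y\mathbf 1_c$. Then $h_y-k_y\in\mathcal S$, so $\Lambda_jh_y=\Delta k_y-\Delta\Pi k_y$. Intervals of probability zero almost surely contribute nothing, so assume $P_j(c)>0$.

For the first term, use the layer-cake identity
$$k_y=\int_y^{\sup c}\mathbf 1_{c\cap(z,1]}\,dz .$$
Because $\omega$ is nonincreasing,
$$\omega(y)^{-3/4}|\Delta k_y|\le K\int_c|\Delta g_z|\,dz,\qquad g_z=K^{-1}\omega(z)^{-3/4}\mathbf 1_{c\cap(z,1]} .$$
Each $g_z$ is small by (3), and $K$ times the length of $c$ is at most one.

For the second term, let $\bar x$ be the conditional mean of $P_j$ on $c$. The functions $e_0=\mathbf 1_c/K$ and $e_1=(x-\bar x)\mathbf 1_c$ are orthogonal and bounded by $1/K$. Omit $e_1$ if its norm is zero. Write
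$$\Pi k_y=\alpha_0(y)e_0+\alpha_1(y)e_1 .$$
We have $\alpha_0(y)\in[0,1]$ because $0\le k_y\le1/K$. We have $\alpha_1(y)\in[0,1]$ because it is the least-squares slope of a nondecreasing 1-Lipschitz function on $c$.

Orthogonality and (3) also give $\alpha_i(y)\|e_i\|\le\|k_y\|\le\gamma\,\omega(y)^{3/4}$. Since $\omega\ge1$, it follows that
$$\omega(y)^{-3/4}|\Delta\Pi k_y|\le|\Delta\tilde e_0|+|\Delta\tilde e_1|,\qquad \tilde e_i=\min\{1,\gamma/\|e_i\|\}\,e_i .$$
Both functions $\tilde e_i$ are small.

Neither of these two bounds depends on $y\in c$. By Minkowski's inequality and (6), the supremum over $y\in c$ has fourth moment at most $3^4\cdot5\gamma^4/n^2$. Summing over at most $2K$ intervals proves (5).

Now define
$$Z=\Big(\sum_jZ_j^2\Big)^{1/2},\qquad W=m^{3/4}\Big(\sum_jW_j^4\Big)^{1/4}.$$
Step 1, (5) and Jensen's inequality give the stated moment bounds.

**Step 3: sum the residuals of a convex function over coordinates.**

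For $t\in[0,1]$, let $Q^t=\bigotimes_jQ_j^t$ with $Q_j^t=(1-t)P_j+t\widehat P_j$. Fix $t<1$. For a function $A$ on $[0,1]^m$, let $A_j(x)$ be its average when $v_j=x$ and the other coordinates follow $Q^t$.

If $A\in\mathcal C$, then $A_j$ is convex, nondecreasing and 1-Lipschitz. Hence
$$A_j=A_j(0)+\int_{[0,1)}h_y\,\nu_j(dy),$$
where $\nu_j$ is a measure of mass at most one and $\nu_j([0,x))$ is the left derivative of $A_j$ at $x>0$.

Let $\partial_j^-A(v)$ be the left partial derivative, taken to be zero if $v_j=0$. Let $S=\{j:v_j>0\}$. Directional derivatives of a convex function are subadditive, so the derivative in direction $-\mathbf 1_S$ is at most $-\sum_j\partial_j^-A(v)$. The Lipschitz property shows that it is at least $-1$. Thus $\sum_j\partial_j^-A(v)\le1$, and
$$\sum_j\int Q_j^t((y,1])\,\nu_j(dy)=Q^t\Big[\sum_j\partial_j^-A\Big]\le1 .$$
Since $P_j\le Q_j^t/(1-t)$, we obtain $\sum_j\int\omega_j\,d\nu_j\le2m/(1-t)$. Two applications of Hölder's inequality give
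$$\sum_j|\Lambda_jA_j|\le\sum_jW_j\int\omega_j^{3/4}d\nu_j\le\sum_jW_j\Big(\int\omega_j\,d\nu_j\Big)^{3/4}\le\frac{2W}{(1-t)^{3/4}}. \tag{7}$$

**Step 4: interpolate between $P$ and $\widehat P$.**

Let $f=\lambda(A-B)\in\mathcal F_\lambda(\mathcal C)$ and $\phi(t)=Q^tf$. This is a polynomial in $t$, and $\phi'(t)=\sum_j\Delta_jf_j$, with $f_j$ defined as in Step 3.

The centered functions $f_j(v_j)$ are projections of $f$ onto mutually orthogonal subspaces of $L_2(Q^t)$. Using $0\le f\le1$,
$$(1-t)\sum_j\operatorname{Var}_{P_j}f_j\le\sum_j\operatorname{Var}_{Q_j^t}f_j\le\operatorname{Var}_{Q^t}f\le\phi(t).$$
Combine this with (4) and Cauchy–Schwarz, and apply (7) to $A$ and $B$:
$$|\phi'(t)|\le Z\sqrt{\frac{\phi(t)}{1-t}}+\frac{4\lambda W}{(1-t)^{3/4}} .$$
Let $\mu=\min\phi$ and $d=\max\phi-\mu$. Integrating over $[0,1]$ gives
$$d\le2Z\sqrt{\mu+d}+16\lambda W\le2Z\sqrt\mu+2Z^2+\frac d2+16\lambda W .$$
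Rearrange, and use $|Pf-\widehat Pf|\le d$ and $\mu\le Pf\wedge\widehat Pf$.

The variables $Z$ and $W$ do not depend on $f$ or $\lambda$, so the bound holds for all of them simultaneously. ∎

## Appendix C: Learning Guarantees

### C.1 Revenue transfer (Proposition 3)

Let $o=\operatorname{OPT}(Q)$. Define the layers
$$f_1=R_{1/2}=2(u_{1/2}-u_0),$$
$$f_l=R_{2^{1-l}}-R_{2^{-l}}=2^l\Big(\frac{u_{2^{1-l}}+u_0}{2}-u_{2^{-l}}\Big)\qquad(2\le l\le J).$$
Then $R_\eta=f_1-\sum_{l\ge2}f_l$. The ordering in Lemma 1 gives $0\le f_l\le1$. Since $\mathcal G$ is a convex set, $f_l\in\mathcal F_{2^l}(\mathcal G)$.

For $0<x\le1/2$, the menu $M^x$ belongs to $\mathcal M$ and so earns at most $o$ under $Q$. Lemma 1 and the near-optimality of $M$ give
$$(1-\eta)o\le QR_x\le\frac{o}{1-x}\le(1+2x)o .$$
Hence $Qf_1\le2o$, and $Qf_l\le(4\cdot2^{-l}+\eta)o$ for $l\ge2$. In all cases $Qf_l\le5\cdot2^{-l}o$.

Summing (1) over the layers gives $|QR_\eta-Q'R_\eta|\le a\sqrt o+b$. By Lemma 1 again,
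$$\operatorname{Rev}(M^\eta,Q')\ge(1-\eta)Q'R_\eta\ge(1-\eta)^2o-a\sqrt o-b\ge\Psi(o).\qquad∎$$

### C.2 Convex valuations (Theorem 1)

At level $l$, apply Proposition 2 with $K_l=\lceil2^{6l/7}\rceil$. This choice is admissible because $K_l\le2^l\le1/\eta_n\le\sqrt{n/m}$. Let $Z^{(l)}$ and $W^{(l)}$ be the resulting variables. Then (1) holds with
$$a_l=4Z^{(l)},\qquad b_l=4(Z^{(l)})^2+32\cdot2^lW^{(l)} .$$
The moment bounds give
$$\mathbb Ea\le C\sqrt{\frac mn}\sum_{l\ge1}2^{-l/14},\qquad \mathbb Eb\le\frac{Cm}{n}\,2^J+C\sqrt{\frac mn}\sum_{l\ge1}2^{-l/14}.$$
Both are $O(\sqrt{m/n})$. Take expectations in (2) and use $o\le1$. ∎

### C.3 Lipschitz valuations (Theorem 2)

Proposition 1 gives (1) with $a_l=2\sqrt{2^l\Gamma}$ and $b_l=2^l\Gamma$. Thus $a=2\sqrt5\,J\sqrt\Gamma$ and $b\le2\Gamma/\eta$. Take expectations in (2), using $\mathbb E\Gamma\le7s$ and Jensen's inequality. For $\eta=\eta_n$, we have $J\le\frac12\log_2(n/m)$, which gives the last statement. ∎

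## Appendix D: Proof of the Minimax Lower Bound (Theorem 3)

### D.1 Step 1: Hard instances

Set
$$\rho=\frac qm,\qquad \pi_0=(1-\rho)^m,\qquad r=\frac1{1+\pi_0},\qquad \sigma=\frac1{32}\sqrt{\frac m{qn}} .$$
Then $\pi_0\ge1/2$ and $\sigma\le1/2$. The value $r$ is chosen so that
$$\kappa:=1-r=\pi_0r\ge\tfrac13 .$$

For $\theta\in\{-1,1\}^m$, define the product law $P^\theta$ by
$$v_j=\begin{cases}1&\text{with probability }\rho,\\ r&\text{with probability }(1-\rho)\rho(1+\sigma\theta_j),\\ 0&\text{otherwise.}\end{cases}$$
Pricing every item at one earns $1-\pi_0\ge q/2$. No menu earns more than $P^\theta(v\ne0)\le3q$.

For $\theta\in[-1,1]^m$, let $\mu_\theta$ be the law of a random set that contains each $j$ independently with probability $\rho(1+\sigma\theta_j)$. Under $P^\theta$, the set $\{j:v_j=1\}$ has law $\mu_0$. The type $r\mathbf 1_T$ has probability $\pi_0\mu_\theta(T)$.

### D.2 Step 2: A revenue bound for every menu

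Fix a menu $M$. For nonempty $T$, let $y_T$ be the probability that the bundle bought by type $r\mathbf 1_T$ meets $T$. Put $y_\emptyset=0$. That type pays at most $ry_T$.

A type with $\{j:v_j=1\}=T\neq\emptyset$ can buy the same option and obtain utility at least $(1-r)y_T$. It therefore pays at most $1-\kappa y_T$. Summing over all types and using $\pi_0r=\kappa$,
$$\operatorname{Rev}(M,P^\theta)\le1-\pi_0+Y,\qquad Y=\kappa\sum_Ty_T\big(\mu_\theta(T)-\mu_0(T)\big). \tag{8}$$
The numbers $y_T\in[0,1]$ depend only on $M$. Coupling the coordinates separately shows that, for every $\theta\in[-1,1]^m$,
$$\Big|\sum_Ty_T\big(\mu_\theta(T)-\mu_0(T)\big)\Big|\le\operatorname{TV}(\mu_\theta,\mu_0)\le\rho\sigma\sum_j|\theta_j| . \tag{9}$$

### D.3 Step 3: The revenue of an informed seller

Let $S=\{j:\theta_j=1\}$. Price the items of $S$ at $r$ and the others at one. Ties go to the highest price, so each payment bound in Step 2 is attained, with $y_T=\mathbf 1\{T\cap S\ne\emptyset\}$. Hence
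$$\operatorname{OPT}(P^\theta)-(1-\pi_0)\ge\kappa\big[(1-\rho)^{|S|}-(1-\rho-\rho\sigma)^{|S|}\big]\ge G:=\frac{\kappa\rho\sigma|S|}{4}.$$
The last step uses the mean value theorem and $(1-\frac32\rho)^m\ge1-\frac32q\ge\frac14$. Together with (8), this shows that the regret is at least $G-Y$.

### D.4 Step 4: Averaging over the instances

Draw $\theta$ uniformly. Then $\mathbb EG=\kappa q\sigma/8$.

Given the sample and the learner's random seed, the coordinates of $\theta$ remain independent. Let $\bar\theta$ be their conditional mean. Since $\mu_\theta$ is multilinear in $\theta$, its conditional mean is $\mu_{\bar\theta}$. Applying (9) to $\bar\theta$ gives
$$\mathbb EY\le\kappa\rho\sigma\sum_j\mathbb E|\bar\theta_j| .$$

The quantity $\mathbb E|\bar\theta_j|$ equals the total-variation distance between the two possible laws of the $n$ observations of item $j$. For one observation, their relative entropy is
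$$(1-\rho)\operatorname{kl}\big(\rho(1+\sigma),\rho(1-\sigma)\big)\le8\rho\sigma^2 ,$$
by the Bernoulli bound $\operatorname{kl}(x,y)\le(x-y)^2/(y(1-y))$. Pinsker's inequality gives $\mathbb E|\bar\theta_j|\le2\sigma\sqrt{n\rho}=1/16$. Therefore
$$\mathbb E(G-Y)\ge\frac{\kappa q\sigma}{16}\ge\frac1{1536}\sqrt{\frac{qm}{n}} .$$

By (9), we always have $G-Y\le\frac54\kappa q\sigma$. Consequently $G-Y\ge\kappa q\sigma/32$ with probability at least $1/40$. Both conclusions hold on average over $\theta$, so each holds for some fixed $\theta$. ∎
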